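\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ME}{\mathit{ME}}
\newcommand{\MCE}{\mathit{MCE}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On the near maxima of spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auffinger and Chen showed that, in the spherical mixed even $p$-spin model, each point in the support of the zero-temperature Parisi measure is asymptotically the overlap of two near maxima, and that with an external field no overlap below this support occurs. We give a simpler proof of both statements, with the same exponential bounds. The only input from spin glass theory is the formula for the maximum energy that defines the Parisi measure. The first statement comes from one application of the Sudakov--Fernique inequality on the set of near maxima. The second rests on a correlation inequality for two repelling replicas and does not use the two-replica Guerra--Talagrand bound.
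\end{abstract}

\section{Introduction and main results}

A smooth Gaussian function on a sphere of high dimension may come close to its maximum at many distant points. Which distances occur between such points? For the Hamiltonians of spherical spin glasses, the theory of replica symmetry breaking \cite{MPV} suggests that the answer is encoded in the minimizer of a variational problem. Auffinger and Chen \cite{AC} turned this prediction into two general theorems. The purpose of this paper is to derive them directly from the variational formula.

We begin with the model. For $x,y\in\mathbb{R}^N$, write
$$R(x,y)=\frac{x\cdot y}{N},\qquad \|x\|=R(x,x)^{1/2}$$
for the overlap and the associated norm. Let $S_N$ and $B_N$ be the unit sphere and the closed unit ball of this norm. A \emph{mixture} is a nonzero series $\xi(s)=\sum_{p\ge2}c_ps^p$ with $c_p\ge0$ and $\xi(2)<\infty$. Given a mixture and an external field $h\geq0$, set
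$$
X_N(x)=\sum_{p\ge2}\frac{c_p^{1/2}}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p\le N}g_{i_1,\dots,i_p}x_{i_1}\cdots x_{i_p},\qquad H_N(x)=X_N(x)+h\sum_{i\le N}x_i,
$$
with independent standard Gaussian coefficients. Thus $\e X_N(x)X_N(y)=N\xi(R(x,y))$ on $B_N$. Maxima are taken over $S_N$ unless indicated otherwise.

Let $\mathcal K$ be the convex cone of finite measures $\nu(ds)=1_{[0,1)}(s)\gamma(s)ds+\Delta\delta_{\{1\}}(ds)$, where $\Delta>0$ and $\gamma$ is nonnegative, nondecreasing and right-continuous. The limit $\ME=\ME(\xi,h)$ of $N^{-1}\e\max H_N$ is the minimum over $\mathcal K$ of the Crisanti--Sommers functional
$$
\mathcal Q_{\xi,h}(\nu)=\frac12\Bigl(\int_{[0,1]}\bigl(\xi'(s)+h^2\bigr)\nu(ds)+\int_0^1\frac{ds}{\nu([s,1])}\Bigr);
$$
see Theorem \ref{thm:CS} below. Denote the minimizer by $\nu_P$, its density by $\gamma_P$ and its atom by $\Delta_P$. The \emph{Parisi measure at zero temperature} is the measure $\rho_P$ on $[0,1)$ with $\rho_P([0,s])=\gamma_P(s)$. Put
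$$\Gamma=(\supp\rho_P)\cup\{1\},\qquad s_P=\min\Gamma.$$

\subsection{Overlaps of near maxima}

As in \cite{AC}, we fix an even mixture $\xi$ with $\xi(1)=1$. For $\eta>0$ and an interval $A$, let
\begin{align*}
\cL(\eta)&=\bigl\{\sigma\in S_N:H_N(\sigma)>N(\ME-\eta)\bigr\},\\
\p_N(\eta,A)&=\p\bigl(R(\sigma^1,\sigma^2)\in A\text{ for some }\sigma^1,\sigma^2\in\cL(\eta)\bigr).
\end{align*}
The following are Theorems 1 and 2 of \cite{AC}.

\begin{theorem}\label{thm1}
Suppose that $h=0$ and $|u|\in\Gamma$. Given $\varepsilon,\eta>0$, one can find $K>0$ with
\begin{equation}\label{eq:main}
\p_N\bigl(\eta,(u-\varepsilon,u+\varepsilon)\bigr)\ge1-Ke^{-N/K}\quad\text{for every }N\ge1.
\end{equation}
\end{theorem}

An external field breaks the symmetry $\sigma\mapsto-\sigma$, and $s_P$ becomes the smallest overlap.

\begin{theorem}\label{thm2}
Suppose that $h\ne0$.
\begin{itemize}
\item[$(i)$] Given $u\in\Gamma$ and $\varepsilon,\eta>0$, the bound \eqref{eq:main} holds for some $K>0$.
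\item[$(ii)$] Given $\varepsilon>0$, one can find $\eta,K>0$ with
$$\p_N\bigl(\eta,[-1,s_P-\varepsilon]\bigr)\le Ke^{-N/K}\quad\text{for every }N\ge1.$$
\end{itemize}
\end{theorem}

The descriptions in \cite{AC} of replica symmetric and full replica symmetry breaking landscapes are special cases. The results there on one-step models and on equidistant configurations are separate, and we do not revisit them.

\subsection{Ideas of the proof}

In \cite{AC}, the bound \eqref{eq:main} starts from the identification of the Gibbs overlap distribution for generic mixtures. This is carried to zero temperature, and genericity is then removed by proving continuity of the minimizer in a second variational formula. Theorem \ref{thm2}$(ii)$ is obtained from a zero-temperature limit of the two-replica Guerra--Talagrand bound \cite{Tal}. Later, Subag \cite{Sub} developed a multi-replica description of the overlaps in the support of the Parisi measure, and Huang and Sellke \cite[Corollary 1.7]{HS} constructed whole ultrametric trees of near maxima. Their construction gives more than \eqref{eq:main}, including the lower bound in the Parisi formula, but it requires the Kac--Rice formula, a truncated second moment computation and an optimization algorithm. For Ising spins at positive temperature, Aronow and Lopatto \cite{AL} recently identified the overlap distribution without genericity by cavity methods.

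Our proof of \eqref{eq:main} stays at zero temperature and treats all mixtures at once. Suppose that the overlaps in $\cL(\eta)$ avoid an interval charged by $\rho_P$. Polynomial approximation gives two small independent perturbations of $H_N$ with conflicting properties. The first has smaller increments on $\cL(\eta)$, so by the Sudakov--Fernique inequality it raises the maximum no more than the second. By the Crisanti--Sommers formula, it raises the maximum strictly more. Differentiating in the mixture is a familiar way to access the Parisi measure \cite{Tal,Pan1}, \cite[Remark 2]{CS}. The new step is to combine it with a comparison made conditionally on $H_N$.

For Theorem \ref{thm2}$(ii)$, we show that two repelling replicas can only gain energy when their external fields are decorrelated (Lemma \ref{lem:swap}). Hence a pair of near maxima with small overlap survives a slight resampling of the field. Jensen's inequality then turns the pair into two large groups with small overlaps between them. The centers of these groups must have an energy that a replica symmetric comparison rules out. This argument replaces the two-replica bound, its zero-temperature limit and the optimization of its parameters.

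Several ingredients of the second argument are borrowed. The uniform concentration over centers in Lemma \ref{lem:center} is Subag's idea \cite{Sub}, and the splitting into submodels behind \eqref{eq:restrict} is used in \cite{Sub,HS}. Duplicating replicas and passing to barycenters is reminiscent of Panchenko's proof of ultrametricity \cite{Pan2}. Lemma \ref{lem:swap} uses duplicate variables in the manner of Ginibre \cite{Gin}. Near maxima were studied by perturbing the disorder in \cite{Cha,DEZ,CHL}, and Eldan \cite{Eld} proved chaos using the Parisi formula only as a black box. The reduction to a coupled maximum and the function $c$ in the proof of Lemma \ref{lem:two} are as in \cite{AC}.

\section{The Crisanti--Sommers formula and Gaussian inequalities}

This section lists the results that we quote. The first is due to Chen and Sen \cite[Theorem 1]{CS}; see also Jagannath and Tobasco \cite{JT}. It requires neither evenness nor normalization.

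\begin{theorem}[Formula for the maximum energy]\label{thm:CS}
For every mixture $\xi$ and every $h\ge0$,
$$\ME(\xi,h):=\lim_{N\to\infty}\frac1N\e\max H_N=\min_{\nu\in\mathcal K}\mathcal Q_{\xi,h}(\nu),$$
and the minimizer is unique.
\end{theorem}

The limit is unchanged if $h\sum_i\sigma_i$ is replaced by $hg\cdot\sigma$ for an independent standard Gaussian vector $g$, because the law of $X_N$ is rotation invariant and $\e\bigl|\|g\|-1\bigr|\to0$.

Write $\phi_\nu(s)=\nu([s,1])$, a continuous positive function on $[0,1]$. By Fubini's theorem,
\begin{equation}\label{eq:Q}
2\mathcal Q_{\xi,h}(\nu)=h^2\phi_\nu(0)+\int_0^1\Bigl(\xi''\phi_\nu+\frac1{\phi_\nu}\Bigr)ds.
\end{equation}
We abbreviate $\phi=\phi_{\nu_P}$ and $L=\phi(0)$. Note that $\phi=L$ on $[0,s_P]$ and $\phi<L$ on $(s_P,1]$.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $Ke^{-N/K}$ for some $K$ independent of $N$. It is enough to check this for large $N$. We use four standard Gaussian facts; see \cite[Chapter 2]{AT} and \cite[Chapters 5 and 13]{BLM} for the first three. Here $Z,Z'$ are bounded continuous centered Gaussian fields on a subset of a Euclidean space, and $f$ is bounded, continuous and deterministic.

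\begin{itemize}
\item[(G1)] \emph{Concentration.} If $\e Z(x)^2\le v$ for all $x$, then $M=\sup(f+Z)$ satisfies $\p(|M-\e M|\ge y)\le2e^{-y^2/2v}$. So does an average of such suprema over $f$, since it is again a $\sqrt v$-Lipschitz function of the underlying standard Gaussians.
\item[(G2)] \emph{Sudakov--Fernique inequality.} If $\e(Z(x)-Z(y))^2\le\e(Z'(x)-Z'(y))^2$ for all $x,y$, then $\e\sup(f+Z)\le\e\sup(f+Z')$.
\item[(G3)] \emph{Sudakov minoration.} If distinct points of a finite set $A\subset\mathbb R^N$ satisfy $\|x-y\|\ge\delta$, then $\delta(N^{-1}\log|A|)^{1/2}\le C\,\e\max_{x\in A}R(g,x)$ for a universal constant $C$.
\item[(G4)] \emph{Lipschitz bound.} For some $C=C(\xi)$, w.o.p.\ $|X_N(x)-X_N(y)|\le CN\|x-y\|$ on $B_N$.
\end{itemize}
The last fact \cite[Proposition 2.12]{HS} follows from (G1), since by (G2) the operator norm of the tensor $(g_{i_1,\dots,i_p})$ has mean at most $p\sqrt N$.

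\section{Perturbations of the maximum energy}\label{sec:exist}

In this section we establish \eqref{eq:main}. Two deterministic lemmas are needed. The first gives the effect of a small perturbation, and the second supplies the two perturbations to be compared.

\begin{lemma}\label{lem:der}
For every polynomial mixture $\psi$, as $t\downarrow0$,
$$\ME(\xi+t\psi,h)=\ME+\frac t2\int\psi'\,d\nu_P+O(t^2).$$
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $I$ be an open interval containing a point $u<1$ of $\supp\rho_P$. There are polynomial mixtures $\psi_1,\psi_2$ such that $\int\psi_1'\,d\nu_P>\int\psi_2'\,d\nu_P$ and
\begin{equation}\label{eq:incr}
\psi_1(1)-\psi_1(s)\le\psi_2(1)-\psi_2(s)\quad\text{for all }s\in[-1,1]\setminus I.
\end{equation}
\end{lemma}

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}$(i)$}

\begin{proof}[\bf Proof of Theorems \ref{thm1} and \ref{thm2}$(i)$]
By (G1), w.o.p.
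\begin{equation}\label{eq:top}
\max H_N\ge N(\ME-\eta/2).
\end{equation}
Taking $\sigma^1=\sigma^2$ settles the case $u=1$. If $h=0$, then $\cL(\eta)=-\cL(\eta)$, so the sign of $u$ is irrelevant. We may therefore assume that $u\in\supp\rho_P$ and $u<1$.

Apply Lemma \ref{lem:poly} to $I=(u-\varepsilon,u+\varepsilon)$. Let $Y_1,Y_2$ be Hamiltonians with mixtures $\psi_1,\psi_2$ and no external field, independent of $H_N$. By Lemma \ref{lem:der}, we can fix $t>0$ so small that
$$2d:=\ME(\xi+t\psi_1,h)-\ME(\xi+t\psi_2,h)>0\quad\text{and}\quad2\sqrt t\,\ME(\psi_1,0)<\eta/2.$$
Set $M_i=N^{-1}\e_Y\max(H_N+\sqrt t\,Y_i)$, where $\e_Y$ is the expectation with $H_N$ fixed. Then $\e M_i\to\ME(\xi+t\psi_i,h)$, and (G1) shows that w.o.p.
\begin{equation}\label{eq:gap}
M_1\ge M_2+d.
\end{equation}

Consider a realization of $H_N$ that satisfies \eqref{eq:top} and has no pair in $\cL(\eta)$ with overlap in $I$. Since $\e(Y_i(\sigma)-Y_i(\tau))^2=2N\bigl(\psi_i(1)-\psi_i(R(\sigma,\tau))\bigr)$, it follows from \eqref{eq:incr} and (G2) that
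$$\e_Y\sup_{\cL(\eta)}(H_N+\sqrt t\,Y_1)\le\e_Y\sup_{\cL(\eta)}(H_N+\sqrt t\,Y_2)\le NM_2.$$
By \eqref{eq:top}, a maximizer of $H_N$ lies in $\cL(\eta)$, and its energy exceeds that of any point outside $\cL(\eta)$ by at least $N\eta/2$. Hence
$$\max(H_N+\sqrt t\,Y_1)\le\sup_{\cL(\eta)}(H_N+\sqrt t\,Y_1)+\Bigl(\sqrt t\,(\max Y_1-\min Y_1)-\frac{N\eta}2\Bigr)_+.$$
The last term does not involve $H_N$, and its mean is $o(N)$ by (G1) and the choice of $t$. Thus $M_1\le M_2+o(1)$ with a deterministic error, so \eqref{eq:gap} fails once $N$ is large. For large $N$, therefore, \eqref{eq:top} and \eqref{eq:gap} together force a pair in $\cL(\eta)$ with overlap in $I$.
\end{proof}

\subsection{Proof of Lemmas \ref{lem:der} and \ref{lem:poly}}

\begin{proof}[\bf Proof of Lemma \ref{lem:der}]
The upper bound follows by evaluating $\mathcal Q_{\xi+t\psi,h}$ at $\nu_P$. For the lower bound, let $\nu\in\mathcal K$. Differentiating $\mathcal Q_{\xi,h}(\nu_P+y\nu)$ at $y=0+$ gives
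\begin{equation}\label{eq:opt}
h^2\phi_\nu(0)+\int_0^1\xi''\phi_\nu\,ds\ge\int_0^1\frac{\phi_\nu}{\phi^2}\,ds.
\end{equation}
Equality holds for $\nu=\nu_P$, since $y$ may then be negative. In particular, $\ME=\int_0^1\phi^{-1}ds$. By \eqref{eq:Q}, \eqref{eq:opt} and the inequality of arithmetic and geometric means,
$$
\mathcal Q_{\xi+t\psi,h}(\nu)\ge\frac12\int_0^1\Bigl((\phi^{-2}+t\psi'')\phi_\nu+\frac1{\phi_\nu}\Bigr)ds\ge\int_0^1\sqrt{\phi^{-2}+t\psi''}\,ds.
$$
The right side does not depend on $\nu$ and equals $\ME+\frac t2\int_0^1\psi''\phi\,ds+O(t^2)$. Finally, $\int_0^1\psi''\phi\,ds=\int\psi'\,d\nu_P$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:poly}]
Choose a smooth function $b\ge0$, compactly supported in $I\cap(-1,1)$, with $b(u)>0$ and $b'(0)=0$. Take polynomials $q_n\to b$ in $C^1[-1,1]$. After subtracting a linear term and then a constant, both tending to zero, we have $q_n'(0)=0$ and $q_n\le b$. The polynomial $P_n(s)=(1-s^2)q_n(s)$ is nonpositive on $[-1,1]\setminus I$ and satisfies $P_n(1)=P_n'(0)=0$. Moreover,
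$$-\int P_n'\,d\nu_P\longrightarrow-\int_0^1\bigl((1-s^2)b(s)\bigr)'\gamma_P(s)\,ds=\int(1-s^2)b(s)\,\rho_P(ds)>0.$$
Fix a large $n$ and write $P_n(0)-P_n=\psi_1-\psi_2$ with polynomial mixtures $\psi_1,\psi_2$. This is possible because the left side has no constant or linear term. The two integrals are then ordered as required, and the left side of \eqref{eq:incr} minus its right side is $P_n(s)$.
\end{proof}

\section{Control of overlaps below $s_P$}\label{sec:excl}

From now on $h>0$. Let $g^0,g^1,\dots$ be independent standard Gaussian vectors in $\mathbb R^N$, independent of $X_N$. For a parameter $a\in[0,h^2]$, define
$$H^0(x)=X_N(x)+\sqrt{h^2-a}\;g^0\cdot x,\qquad H^j(x)=H^0(x)+\sqrt a\;g^j\cdot x\quad(j\ge1).$$
Given $H^0$, the Hamiltonians $H^1,H^2,\dots$ are i.i.d. Each has limiting maximum energy $\ME$. Set
$$\cL^j(\eta)=\bigl\{\sigma\in S_N:H^j(\sigma)>\max H^j-N\eta\bigr\}.$$
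Let $\mathcal B_n(w,\eta)$ be the event that there are $\sigma^j\in\cL^j(\eta)$, $1\le j\le2n$, with
$$R(\sigma^i,\sigma^j)<w\quad\text{whenever }i\le n<j.$$
We relate this event to the maximum coupled energy
$$\MCE_N(u)=\frac1N\e\max_{R(\sigma,\tau)\le u}\bigl(H_N(\sigma)+H_N(\tau)\bigr).$$

\begin{proposition}\label{prop:dup}
Let $-1\le u<w\le1$ and suppose that $\limsup_N\MCE_N(u)=2\ME$. Then, for all $a\in(0,h^2)$, $n\ge1$ and $\eta>0$,
$$\limsup_{N\to\infty}\frac1N\log\p\bigl(\mathcal B_n(w,\eta)\bigr)=0.$$
\end{proposition}

\begin{proposition}\label{prop:no}
For every $w<s_P$, there are $a\in(0,h^2)$, $n\ge1$ and $\eta>0$ such that w.o.p.\ $\mathcal B_n(w,\eta)$ does not occur.
\end{proposition}

\begin{proof}[\bf Proof of Theorem \ref{thm2}$(ii)$]
We may assume that $u=s_P-\varepsilon\ge-1$. Clearly $\limsup_N\MCE_N(u)\le2\ME$, and the two propositions, with any $w\in(u,s_P)$, exclude equality. Choose $\eta>0$ with $\limsup_N\MCE_N(u)<2\ME-2\eta$. By (G1), w.o.p.\ every pair with overlap at most $u$ has total energy below $2N(\ME-\eta)$. The two points of such a pair cannot both lie in $\cL(\eta)$.
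\end{proof}

\subsection{Proof of Proposition \ref{prop:dup}}

The following inequality lets us pass from equal external fields to decorrelated ones.

\begin{lemma}\label{lem:swap}
For every $\lambda\ge0$, the function
$$W(a)=\e\max_{\sigma,\tau\in S_N}\bigl(H^1(\sigma)+H^2(\tau)-\lambda\,\sigma\cdot\tau\bigr)$$
is nondecreasing on $[0,h^2]$.
\end{lemma}

\begin{proof}
For $\beta>0$, let $Z_\beta$ be the integral of $\exp\beta(H^1(\sigma)+H^2(\tau)-\lambda\sigma\cdot\tau)$ against the uniform probability measure on $S_N^2$. Let $\la\cdot\ra$ average over independent samples $(\sigma,\tau)$ and $(\sigma',\tau')$ from the corresponding Gibbs measure. The coordinates of the two external fields have variance $h^2$ and cross-covariance $h^2-a$. Gaussian integration by parts therefore gives
$$\frac d{da}\e\log Z_\beta=-\beta^2\,\e\bigl(\la\sigma\cdot\tau\ra-\la\sigma\ra\cdot\la\tau\ra\bigr)=-\frac{\beta^2}2\e\la D\ra,\qquad D=(\sigma-\sigma')\cdot(\tau-\tau').$$
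Since $2(\sigma\cdot\tau+\sigma'\cdot\tau')=(\sigma+\sigma')\cdot(\tau+\tau')+D$, the two samples have joint density $\Phi e^{-\beta\lambda D/2}$, where $\Phi>0$ is invariant under the exchange of $\tau$ and $\tau'$. This exchange reverses the sign of $D$, so
$$\la D\ra=-\int\Phi\,D\sinh(\beta\lambda D/2)\le0.$$
Thus $\beta^{-1}\e\log Z_\beta$ is nondecreasing in $a$. It increases to $W(a)$ as $\beta\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:dup}]
We take $N$ large along a subsequence on which $\MCE_N(u)\to2\ME$. Put $\delta=(w-u)/3$ and fix $0<\lambda<\eta/3$.

{\bf Step 1: One pair.} Let $R_*$ be the infimum of the overlap on $\cL^1(3\lambda)\times\cL^2(3\lambda)$. A maximizing pair in the definition of $W(a)$ belongs to this set, because the term $\lambda\sigma\cdot\tau$ varies by at most $2\lambda N$. By Lemma \ref{lem:swap} and rotation invariance,
$$2\ME-\lambda\e R_*+o(1)\ge\frac{W(a)}N\ge\frac{W(0)}N\ge\MCE_N(u)-\lambda u-o(1).$$
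Hence $\e R_*\le u+o(1)$. Markov's inequality for $1+R_*$ gives $\p(R_*<u+\delta)\ge\delta/2$.

{\bf Step 2: Small nets.} Run through a fixed dense sequence in $S_N$, keeping each point that lies in $\cL^j(3\lambda)$ and has distance at least $\delta$ from the points already kept. This produces a finite set $A^j$ such that every point of $\cL^j(3\lambda)$ is within distance $\delta$ of $A^j$. For a further independent standard Gaussian vector $g$,
$$\sqrt\lambda\max_{\sigma\in A^j}g\cdot\sigma\le\max_\sigma\bigl(H^j(\sigma)+\sqrt\lambda\,g\cdot\sigma\bigr)-\max H^j+3\lambda N.$$
Apply Theorem \ref{thm:CS} with $h^2+\lambda$ in place of $h^2$ and with trial measure $\nu_P$. It shows that the right side has mean at most $N(\lambda L/2+3\lambda+o(1))$. By (G3), $\e(N^{-1}\log|A^j|)^{1/2}\le C\sqrt\lambda/\delta$, where $C$ depends only on $L$. So there is $C_\delta$, independent of $\lambda$, with $\p(|A^j|>e^{C_\delta\lambda N})\le\delta/8$.

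{\bf Step 3: Duplication.} Draw $\sigma^j$ uniformly from $A^j$, independently for each $j$. With probability at least $\delta/4$, the sets $A^1,A^2$ have at most $e^{C_\delta\lambda N}$ points each and $A^1\times A^2$ contains a pair with overlap below $u+3\delta=w$. Therefore
$$\pi:=\p\bigl(R(\sigma^1,\sigma^2)<w\bigr)\ge\frac\delta4\,e^{-2C_\delta\lambda N}.$$
For i.i.d.\ variables $x,y,x_i,y_j$ and a function $\chi\ge0$, two uses of Jensen's inequality give
$$\e\prod_{i,j\le n}\chi(x_i,y_j)=\e\Bigl(\e_y\prod_{i\le n}\chi(x_i,y)\Bigr)^n\ge\Bigl(\e_y\bigl(\e_x\chi(x,y)\bigr)^n\Bigr)^n\ge\bigl(\e\chi(x,y)\bigr)^{n^2}.$$
Apply this to the $\sigma^j$ conditionally on $H^0$, with $\chi=1_{\{R<w\}}$. Averaging over $H^0$ and using Jensen's inequality again, we obtain $\p(\mathcal B_n(w,\eta))\ge\pi^{n^2}$. The upper limit in the proposition is thus at least $-2n^2C_\delta\lambda$, and we let $\lambda\downarrow0$.
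\end{proof}

\subsection{Proof of Proposition \ref{prop:no}}

The covariance of $H^0$ is $N\theta(R)$, where $\theta(s)=(h^2-a)s+\xi(s)$. For $m\in B_N$, define
$$F(m)=\frac{H^0(m)}N+U(\|m\|^2),\qquad U(r)=\frac12\Bigl(a\phi(r)+\int_r^1\Bigl(\xi''\phi+\frac1\phi\Bigr)ds\Bigr).$$
The next two lemmas say that a large group of near maxima has a center where $F$ is almost $\ME$, and that two such centers cannot have a small overlap.

\begin{lemma}\label{lem:center}
Given $a\in(0,h^2)$ and $\varepsilon>0$, there are $n\geq1$ and $\eta>0$ for which the following holds w.o.p. For all choices of $\sigma^j\in\cL^j(\eta)$, $1\le j\le n$, some $m\in B_N$ within distance $\varepsilon$ of their convex hull satisfies $F(m)\ge\ME-\varepsilon$.
\end{lemma}

\begin{lemma}\label{lem:two}
Given $w<s_P$, there are $a\in(0,h^2)$ and $\varepsilon>0$ such that w.o.p.
$$F(m^1)+F(m^2)<2\ME-2\varepsilon\quad\text{for all }m^1,m^2\in B_N\text{ with }R(m^1,m^2)\le w.$$
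\end{lemma}

\begin{proof}[\bf Proof of Proposition \ref{prop:no}]
Take $a$ and $\varepsilon$ from Lemma \ref{lem:two} applied to some $w'\in(w,s_P)$, and decrease $\varepsilon$ so that $w+2\varepsilon\le w'$. Take $n$ and $\eta$ from Lemma \ref{lem:center}, which applies equally to the indices $n+1,\dots,2n$. On $\mathcal B_n(w,\eta)$, all overlaps between the convex hulls of the two groups are below $w$. Outside an event of exponentially small probability, Lemma \ref{lem:center} then gives $m^1,m^2$ with $R(m^1,m^2)\le w'$ and $F(m^1)+F(m^2)\ge2\ME-2\varepsilon$. By Lemma \ref{lem:two}, w.o.p.\ there is no such pair.
\end{proof}

Both lemmas rely on two observations. First, let $0\le q<r\le1$ and $b\ge0$. If $V$ is a centered Gaussian field on $\{\|x\|^2=r-q\}$ with covariance $N\bigl(bR+\xi(q+R)-\xi(q)-\xi'(q)R\bigr)$, then
\begin{equation}\label{eq:restrict}
\lim_{N\to\infty}\frac1N\e\max_{\|x\|^2=r-q}V(x)\le\frac12\Bigl(b\phi(q)+\int_q^r\Bigl(\xi''\phi+\frac1\phi\Bigr)ds\Bigr).
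\end{equation}
Indeed, put $\ell=r-q$. After rescaling to $S_N$, the field $V$ has mixture $\xi(q+\ell s)-\xi(q)-\xi'(q)\ell s$ and a Gaussian external field of variance $b\ell$. Now use Theorem \ref{thm:CS} and \eqref{eq:Q} with $\phi_\nu(s)=\phi(q+\ell s)/\ell$. This corresponds to the measure in $\mathcal K$ with density $\gamma_P(q+\ell s)$ and atom $\phi(r)/\ell$.

Second, let $k\le N$ vectors $x^j$ have overlap matrix $Q$, and let $Q'$ be positive semidefinite. Then there are vectors $y^j$ with overlap matrix $Q'$ such that
\begin{equation}\label{eq:gram}
\sum_{j\le k}\|x^j-y^j\|^2=\operatorname{tr}\bigl((\sqrt Q-\sqrt{Q'})^2\bigr).
\end{equation}
To see this, write the matrix with columns $x^j$ as $\sqrt N\,O\sqrt Q$ with $O^TO=I_k$, and take the columns of $\sqrt N\,O\sqrt{Q'}$. The right side of \eqref{eq:gram} does not depend on $N$, and it tends to zero with $Q-Q'$, uniformly over bounded matrices.

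\begin{proof}[\bf Proof of Lemma \ref{lem:center}]
Constants $C$ below depend only on $\xi$ and $h$. Fix $\delta\in(0,1)$ and an integer $k$ with
\begin{equation}\label{eq:k}
k\delta^2\ge2(1+h^2)\bigl(1+\log(3/\delta)\bigr).
\end{equation}
Let $N>k$, and let $\mathcal N$ be a $\delta$-net of $S_N$ with at most $(3/\delta)^N$ points. A \emph{star} with center $m$ is a family of $k$ points $m+\tau^j\in S_N$ such that $m$ and the $\tau^j$ are pairwise orthogonal. In a star, the average of the $\tau^j$ has norm at most $k^{-1/2}\le\delta$.

{\bf Step 1: Finding a star.} We claim that there are $n$ and a finite set $\mathcal R\subset(0,1)$, independent of $N$, with the following property. Among any $n$ points of $S_N$, some $k$ can be moved by at most $2\delta$ each to form a star with center in
$$\mathcal M=\{\sqrt r\,e:r\in\mathcal R,\ e\in\mathcal N\}.$$
For a small $\kappa>0$, choose $\mathcal R$ so that each point of $[-\kappa/2,1]$ is within $\kappa$ of it. Color a pair of points by an element of $\mathcal R$ within $\kappa$ of their overlap, using one extra color for overlaps below $-\kappa/2$. A clique of the extra color has at most $1+2/\kappa$ points, since the sum of its points has nonnegative squared norm. For large $n$, Ramsey's theorem therefore gives a clique of size $k$ with a color $r\in\mathcal R$.

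If $\kappa$ is small enough, \eqref{eq:gram} lets us move these points in $S_N$ by at most $\delta$ so that all their mutual overlaps equal $r$. An overlap matrix determines the vectors up to an orthogonal map. So the new points are $\sqrt r\,e^0+\sqrt{1-r}\,e^j$ for pairwise orthogonal $e^0,\dots,e^k\in S_N$. A plane rotation taking $e^0$ to a nearest point of $\mathcal N$ moves them by at most $\delta$ more. This proves the claim.

{\bf Step 2: The energy of a star.} Fix $m\in\mathcal M$ with $\|m\|^2=r$, and $J\subset\{1,\dots,n\}$ with $|J|=k$. Let $M(m,J)$ be the maximum, over stars with center $m$, of
\begin{equation}\label{eq:star}
\frac1{kN}\sum_{j\in J}\bigl(H^j(m+\tau^j)-H^0(m)\bigr).
\end{equation}
On $m^\perp$, the field $\tau\mapsto H^0(m+\tau)$ has covariance $N\theta(r+R)$. Its homogeneous parts are thus independent, and the part of degree $d$ has covariance $N\theta^{(d)}(r)R^d/d!$. Hence, for $\tau\perp m$,
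$$H^j(m+\tau)-H^0(m)=\sqrt a\,g^j\cdot m+\sqrt{\theta'(r)}\,z\cdot\tau+V^j(\tau),$$
where $z$ is standard Gaussian in $m^\perp$ and $V^j$ has covariance $N(aR+\xi(r+R)-\xi(r)-\xi'(r)R)$. The first term is centered and does not depend on $\tau$. The second enters \eqref{eq:star} only through the average of the $\tau^j$. The third is controlled by \eqref{eq:restrict} on the interval $[r,1]$. Altogether,
$$\e M(m,J)\le\delta\sqrt{\theta'(1)}+U(r)+o(1),$$
uniformly in $m$, because $\mathcal R$ is finite.

Distinct summands in \eqref{eq:star} are uncorrelated, since $R(m+\tau^i,m+\tau^j)$, $R(m+\tau^j,m)$ and $R(m,m)$ all equal $r$. So \eqref{eq:star} has variance at most $(1+h^2)/(kN)$. By (G1) and \eqref{eq:k}, $M(m,J)$ exceeds its mean by $\delta$ with probability at most $2e^{-N}(\delta/3)^N$. A union bound shows that w.o.p.
$$M(m,J)\le U(\|m\|^2)+C\delta\quad\text{for all }m\in\mathcal M\text{ and all }J.$$

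{\bf Step 3: Conclusion.} By (G1) and (G4), w.o.p.\ each $H^j/N$, $1\le j\le n$, is $C$-Lipschitz and has maximum at least $\ME-\delta$. Given $\sigma^j\in\cL^j(\delta)$, take the index set $J$ and the star provided by Step 1. Then
$$\ME-C\delta\le\frac1{kN}\sum_{j\in J}H^j(m+\tau^j)\le F(m)+C\delta,\qquad\Bigl\|m-\frac1k\sum_{j\in J}\sigma^j\Bigr\|\le3\delta.$$
It remains to take $\eta=\delta$ small.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:two}]
{\bf Step 1: Choice of $a$.} We first check that
\begin{equation}\label{eq:c}
c(s):=L^2\bigl(h^2+\xi'(s)\bigr)-s>0\quad\text{for }-s_P\le s<s_P.
\end{equation}
As in \cite[Theorem 2]{CS}, set $G(s)=h^2+\xi'(s)-\int_0^s\phi^{-2}$ and $\bar G(q)=\int_q^1G$. By Fubini's theorem, \eqref{eq:opt} says that $\int G\,d\nu\ge0$ for $\nu\in\mathcal K$. Testing with $\delta_{\{1\}}$, and with $1_{[q,1)}ds+\Delta\delta_{\{1\}}$ as $\Delta\downarrow0$, gives $G(1)\ge0$ and $\bar G\ge0$. The equality case reads $\Delta_PG(1)+\int\bar G\,d\rho_P=0$. Hence $G(1)=0$ and $\bar G=0$ on $\Gamma$.

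In particular, $s_P$ minimizes $\bar G$, and $s_P>0$ because $\bar G'(0)=-h^2<0$. It follows that $G(s_P)=0$ and $G'(s_P)\le0$, including when $s_P=1$. Since $c=L^2G$ on $[0,s_P]$, we get $c(s_P)=0$ and $c'(s)\le c'(s_P)\le0$ for $|s|\le s_P$. If \eqref{eq:c} failed, the analytic function $c$ would vanish on an interval, contrary to $c(0)>0$.

By \eqref{eq:c}, we can fix $a\in(0,h^2)$ so small that
\begin{equation}\label{eq:a}
L^2\theta'(s)>s\quad\text{for }-s_P\le s\le w.
\end{equation}

{\bf Step 2: A fixed overlap matrix.} Let $Q$ be a positive semidefinite $2\times2$ matrix with $Q_{11},Q_{22}\le1$ and $Q_{12}\le w$. Let $T_Q$ be the set of pairs with overlap matrix $Q$. We claim that
\begin{equation}\label{eq:strict}
\limsup_{N\to\infty}\e\max_{T_Q}\bigl(F(m^1)+F(m^2)\bigr)<2\ME.
\end{equation}
By \eqref{eq:restrict} on the interval $[0,r]$, and directly when $r=0$,
$$\lim_{N\to\infty}\e\max_{\|m\|^2=r}F(m)\le\ME-\frac a2\bigl(L-\phi(r)\bigr).$$
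This proves \eqref{eq:strict} if $Q_{11}$ or $Q_{22}$ exceeds $s_P$. Suppose that neither does, so that $Q_{12}\in[-s_P,w]$.

The matrix $(\theta'(Q_{ij}))$ is positive semidefinite by the Schur product theorem. Let $z^1,z^2\in\mathbb R^N$ have i.i.d.\ centered Gaussian pairs of coordinates with this covariance. Since $\xi$ is even, $\theta$ is convex on $[-1,1]$. Thus, for $(m^1,m^2)$ and $(x^1,x^2)$ in $T_Q$,
$$2N\sum_{i,j}\bigl(\theta(Q_{ij})-\theta(R(m^i,x^j))\bigr)\le2N\sum_{i,j}\theta'(Q_{ij})\bigl(Q_{ij}-R(m^i,x^j)\bigr).$$
The two sides are the mean square increments of $\sum_iH^0(m^i)$ and $\sum_iz^i\cdot m^i$, so (G2) applies. We also have the identities
$$R(z,m)=\frac L2\|z\|^2+\frac{\|m\|^2}{2L}-\frac{\|m-Lz\|^2}{2L},\qquad\frac L2\theta'(r)+\frac r{2L}+U(r)=\ME\quad(0\le r\le s_P),$$
the second by \eqref{eq:Q}. Combining these facts with $\e\|z^i\|^2=\theta'(Q_{ii})$ yields
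$$\e\max_{T_Q}\bigl(F(m^1)+F(m^2)\bigr)\le2\ME-\frac1{2L}\e\min_{T_Q}\sum_{i=1,2}\|m^i-Lz^i\|^2.$$
By the law of large numbers and \eqref{eq:a}, $R(Lz^1,Lz^2)\to L^2\theta'(Q_{12})>Q_{12}$ in probability. The last expectation therefore stays bounded away from zero, and \eqref{eq:strict} follows.

{\bf Step 3: Covering.} By \eqref{eq:strict} and (G1), there is $\varepsilon_Q>0$ such that w.o.p.\ $F(m^1)+F(m^2)<2\ME-3\varepsilon_Q$ on $T_Q$. By \eqref{eq:gram}, (G4) and the continuity of $U$, w.o.p.\ the bound $2\ME-2\varepsilon_Q$ holds for all pairs in $B_N$ whose overlap matrix lies in a neighborhood of $Q$ independent of $N$. The matrices considered in Step 2 form a compact set, so finitely many of these neighborhoods cover it.
\end{proof}

\begin{remark}
For mixtures that are not even, Section \ref{sec:excl} uses only the upper bound in Theorem \ref{thm:CS}. Section \ref{sec:exist} can be run with even mixtures alone, by taking $b$ and $q_n$ even and replacing $I$ with $I\cup(-I)$. The sign of the overlap is then fixed by symmetry if $h=0$, and by Theorem \ref{thm2}$(ii)$ if $h\ne0$.
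\end{remark}

\end{document}
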